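# Sparse Recovery with Brownian Sensing: A Proof by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a sparse combination of non-orthogonal features by the Brownian sensing method of Carpentier, Maillard and Munos. We give a short proof of their main theorem, with explicit constants and with the fourth power of the condition number reduced to its square. The sensing matrix is tested on one explicit finite set, using a chi-square tail bound that the noise analysis needs anyway. Maurey's averaging argument then extends the resulting lower bound to all vectors in one line. The proof uses no restricted isometry property, singular value estimate, covering of a sphere or Gaussian comparison theorem. We also correct two defects of the printed statement and show by counterexamples that both need correcting.

## 1 Introduction

Let $\varphi_1,\dots,\varphi_K$ be known real features on $\mathcal X\subset\mathbb R^d$, and let

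$$f=\sum_{k=1}^K\alpha_k\varphi_k ,$$

where the unknown vector $\alpha$ has at most $S$ non-zero entries, $S\ge1$. The function $f$ is $(L,\beta)$-Hölder, meaning that $|f(x)-f(x')|\le L|x-x'|^\beta$. It is observed along a curve $\mathcal C$ of length $l$, with unit-speed parametrization $g:[0,l]\to\mathcal X$:

$$y_n=f\big(g(nl/N)\big)+\eta_n\quad(0\le n<N),\qquad \|\eta\|_2\le\sigma .$$

We identify functions on $\mathcal C$ with functions on $[0,l]$ and write $\|u\|_{\mathcal C}^2=\int_0^l u^2$. This quantity is assumed finite for each feature. Let $\widehat f$ be the step function equal to $y_n$ on $[nl/N,(n+1)l/N)$.

Brownian sensing [4] draws $M$ independent standard Brownian motions $B^m$ and forms the linear map

$$Tu=\frac1{\sqrt M}\Big(\int_0^l u\,dB^m\Big)_{1\le m\le M}.$$

The motions are drawn independently of the data, so we treat $\eta$ as fixed. The sensing matrix $A$ has columns $T\varphi_k$, and the data are summarized by $\widehat b=T\widehat f$. Given a radius $\rho\ge0$, the estimate is

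$$\widehat\alpha\in\arg\min\big\{\|a\|_1:\ \|Aa-\widehat b\|_2\le\rho\big\}.\tag{1}$$

The main theorem of [4] bounds $\|\widehat\alpha-\alpha\|_2$. The difficulty is that the error $h=\widehat\alpha-\alpha$ depends on $A$, so $\|Ah\|_2$ must be bounded from below over a continuum of possible errors. Our question is how little one needs to know about $A$ to do this.

**The proposed proof.** It rests on two observations:

- For a fixed function $u$, the variable $\|Tu\|_2^2$ is a scaled chi-square. This controls the noise, and also the action of $A$ on any finite set of moderate size.
- Every vector of unit $\ell_1$ norm is the mean of a low-variance random point of a fixed finite grid. A quadratic inequality that holds on the grid can therefore be averaged.

**Contribution:** We prove the theorem of [4] from these two facts, invoking no result on random matrices or sparse recovery. Both facts are classical, and the averaging step is that of Oliveira [13] and of Lecué and Mendelson [11]. Their arguments first establish a uniform bound over all sparse vectors, which is their hardest step. Our contribution is to show that this step can be dropped here.

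**Outline:** Section 2 recalls the theorem and the known routes to it. Section 3 describes our approach and states the results. Section 4 compares the proofs and explains the two corrections. Complete proofs are in the supplementary material, which follows the conclusion.

## 2 Relation to existing results

The results of this section are recalled for comparison, and our proof uses none of them.

Let $V=(\int_{\mathcal C}\varphi_j\varphi_k)_{j,k}$ and $\|a\|_V^2=a^\top Va=\|\sum_ka_k\varphi_k\|_{\mathcal C}^2$. Let $\nu_{\min}$ and $\nu_{\max}$ be the extreme eigenvalues of $V^{1/2}$, and put

$$\kappa=\frac{\nu_{\max}}{\nu_{\min}},\qquad \mu^2=\max_k\int_{\mathcal C}\varphi_k^2\le\nu_{\max}^2,\qquad s=4S\Big(\frac{3\kappa-1}{4\sqrt2-1}\Big)^2 .$$

The number $s$ is written $4Sr$ in [4]. For $p\in(0,1]$, put

$$\tilde\sigma^2=2\Big(\frac{L^2l^{2\beta}}{N^{2\beta-1}}+\sigma^2\Big)\Big(1+2\frac{\log(1/p)}M+4\sqrt{\frac{\log(1/p)}M}\Big).$$

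**Theorem 1 (Carpentier, Maillard & Munos, 2011, as printed)** *There are universal constants $c,C$ with the following property. If $V$ is invertible, $\rho^2=\tilde\sigma^2/N$ and $M\ge4c\,(s\log(K/s)+\log(1/p))$, then with probability at least $1-3p$,*

$$\|\widehat\alpha-\alpha\|_2^2\le C\,\frac{\kappa^4}{\mu^2}\,\frac{\tilde\sigma^2}N .$$

This statement tacitly requires that the curve have total mass at most one, and that $K/s$ stay above and away from $1$ (see Section 4.2).

Its proof in [4] goes through a restricted isometry estimate, based on [1, 17], and the recovery theorem of Foucart and Lai [7].

A second route is Gaussian comparison. It was applied to sparse recovery by Rudelson and Vershynin [17], and to correlated designs by Raskutti, Wainwright and Yu [15]. We quote the underlying result [8] in the form of [18, Proposition 3.3].

**Theorem 2 (Gordon, 1988)** *Let $G$ be an $M\times K$ standard Gaussian matrix, $\gamma$ a standard Gaussian vector of $\mathbb R^K$, $E$ a set of unit vectors, and $x>0$. With probability at least $1-e^{-x^2/2}$,*

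$$\inf_{h\in E}\|Gh\|_2\ge\sqrt{M-1}-\mathbb E\sup_{h\in E}\langle\gamma,h\rangle-x .$$

Mendelson's small-ball method, also presented in [18], gives a similar bound using empirical process theory.

The third route is the closest to ours. It is Oliveira's transfer principle [13, Lemma 5.1], which we quote in a form that follows from [11, Lemma 2.7].

**Theorem 3 (Oliveira, 2013; Lecué & Mendelson, 2014)** *Let $1<t\le K$ and $\lambda>0$. If $\|Az\|_2\ge\lambda\|z\|_2$ for every $t$-sparse $z$, then for every $h$,*

$$\|Ah\|_2^2\ge\lambda^2\|h\|_2^2-\frac{\|h\|_1^2}{t-1}\max_k\|Ae_k\|_2^2 .$$

This is proved in a few lines by Maurey's empirical method [14]. The hypothesis, however, bounds the smallest singular value of every $t$-column submatrix, and it needs a proof of its own. That proof is PAC-Bayesian in [13] and uses VC theory in [11]. For Gaussian matrices one may also use the nets of [1].

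Working directly on a grid has precedents in other problems. The count of Maurey's averages appears in Carl [3]. Lecué [10] combines a union bound over these averages with Maurey's method to study convex aggregation. Makovoz's proof of the Kashin–Garnaev–Gluskin width estimate tests a random matrix on a similar grid, with deterministic rounding (see [12, Chapter 14]).

## 3 The "averaging" approach

**A finite test set.** For an integer $t\ge1$, define

$$\mathcal G_t=\Big\{\frac{v_1+\dots+v_t}t:\ v_i\in\{\pm e_1,\dots,\pm e_K\}\Big\},\qquad H(t)=t\log\frac{e(2K+t)}t .$$

**Why it suffices.** Maurey's method replaces a vector by a random average of $t$ signed coordinate vectors. Theorem 3 retains only that this average is $t$-sparse. But it also lies in $\mathcal G_t$, which has at most $e^{H(t)}$ points, so a union bound gives all the control that is needed. Since $\mathcal G_t$ contains every $e_k$, the same union bound controls the columns of $A$.

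### 3.1 Properties of the sensing matrix and of the noise

**Sensing matrix.** The following bound holds for arbitrary features.

**Proposition 1** *Let $t\ge1$ be an integer and $p\in(0,1]$. If $M\ge11\,(H(t)+\log(1/p))$, then with probability at least $1-2p$, for all $h\in\mathbb R^K$,*

$$\frac12\|h\|_V^2\le\|Ah\|_2^2+\frac{2\mu^2}t\|h\|_1^2 .\tag{2}$$

**Sensing noise.** The next bound says which radius makes $\alpha$ feasible in (1).

**Proposition 2** *For $p\in(0,1]$, with probability at least $1-p$,*

$$\|A\alpha-\widehat b\|_2^2\le l\,\tilde\sigma^2/N .$$

### 3.2 Main result

**Theorem 4 (Main result)** *In the setting of Section 1, suppose that $V$ is invertible. Let $D=s\log(K/s)$ if $K\ge2s$, and $D=K$ otherwise. Fix $p\in(0,1]$, $M$ and $\rho$ such that*

$$M\ge1000\,\big(D+\log(1/p)\big),\qquad\rho^2\ge l\,\tilde\sigma^2/N .$$

*Then with probability at least $1-3p$, problem (1) is feasible and each of its solutions satisfies*

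$$\|\widehat\alpha-\alpha\|_2^2\le\frac{16\rho^2}{\nu_{\min}^2}\le16\,\frac{\kappa^2}{\mu^2}\,\rho^2 .$$

**Remark 1** *As in [4], there is no condition on $N$. For $K\ge2s$ and $l\le1$, the choice $\rho^2=\tilde\sigma^2/N$ gives Theorem 1 with $c=250$, $C=16$ and $\kappa^2$ in place of $\kappa^4$. The same holds for every $l$ if integrals and Brownian motions are defined with respect to the uniform probability measure on $\mathcal C$. Indeed, that convention divides $A$, $\widehat b$ and $\mu$ by $\sqrt l$, so it amounts to taking $\rho^2=l\tilde\sigma^2/N$ above.*

## 4 Discussion

### 4.1 Comparison with known proofs

**What is removed.** Every route needs a noise bound, hence a chi-square tail, and the elementary consequences of $\ell_1$ minimality. The table lists what each route needs in addition.

| Route | Further ingredients |
|---|---|
| Restricted isometry [1, 4, 7] | Nets of sparse spheres, a union bound, extension from nets to spheres, block decomposition of the error |
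| Gaussian comparison [15, 17] | Gordon's comparison theorem, concentration of Lipschitz functions, a width estimate |
| Small ball [18] | Symmetrization, contraction, bounded differences, a width estimate |
| Transfer [11, 13] | A smallest singular value theorem, a union bound over supports, a bound on the columns, Maurey's averaging |
| This paper | A union bound over $\mathcal G_t$, Maurey's averaging |

The other routes have their own advantages: Gaussian comparison gives much better constants, and the methods of [11, 13] allow heavy tails.

**A weaker assumption on the features.** Suppose only that $\|h\|_V\ge\nu\|h\|_2$, for some $\nu>0$, whenever $\|h\|_1\le2\sqrt S\|h\|_2$. Take $t=\lceil32S\mu^2/\nu^2\rceil$ and $M\ge11(H(t)+\log(1/p))$. Steps 1 and 2 of the proof of Theorem 4 then give the bound $16\rho^2/\nu^2$, even if $V$ is singular. Refinements of this kind, like inequalities of the form (2), are known for correlated designs [15, 16]. We claim only a simpler derivation.

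### 4.2 The two corrections

**The length of the curve.** With arc length, the factor $l$ cannot be omitted. On $[0,l]$, take $\varphi_1=1$ and $\varphi_2(x)=\sqrt2\cos(2\pi x/l)$, so that $V=lI$. Let $S=1$, $f=0$, $L=0$, $\eta_n=1$ and $\sigma^2=N$. Fix $p=1/4$ and any admissible $M\ge2$.

Here $\widehat b=Ae_1$. The matrix $A/\sqrt l$ is almost surely injective, and neither its law nor $\tilde\sigma^2/N$ depends on $l$. With the printed radius, the feasible set therefore shrinks to $e_1$ in probability as $l\to\infty$. The error tends to $1$, while the printed bound is $O(1/l)$.

**The range of $K/s$.** The term $s\log(K/s)$ vanishes at $s=K$ and is negative beyond, so it must be replaced there. Given any $c>0$, take $p=1/4$, $M=\lceil4c\log4\rceil+1$ and $S=K=M+1$. On $[0,1]$, take $\varphi_1=\kappa$ and $\varphi_k(x)=\sqrt2\cos((k-1)\pi x)$ for $k\ge2$. Choose $\kappa>1$ so that $s=K$. Any larger $s$, or a slightly smaller one, would also satisfy the printed condition on $M$. Let $\alpha=(1,\dots,1)$, $\sigma=0$ and $\beta=1$.

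Since $M<K$, almost surely $\alpha$ is outside the row space of $A$, so some $v\in\ker A$ has $\sum_kv_k<0$. Adding a small positive multiple of $v$ lowers the $\ell_1$ norm of any vector with positive entries, so no such vector solves (1). Thus $\|\widehat\alpha-\alpha\|_2\ge1$, while the printed bound tends to $0$ as $N\to\infty$.

The threshold $2$ in Theorem 4 is only a convenience. If $(1+\delta)s\le K<2s$, then $K\le2s\log(K/s)/\log(1+\delta)$. The printed condition on $M$ therefore suffices for all $K\ge(1+\delta)s$, with $c$ depending only on $\delta>0$.

## Conclusion

The Brownian sensing guarantee follows from the behavior of $T$ on finitely many fixed functions: the residual $f-\widehat f$ and the averages of $t$ signed features. A chi-square tail handles each of them, and one variance computation handles all other vectors.

## Supplementary material: proofs

### A.1 One fixed function

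Fix $u\in L_2[0,l]$. The integrals $\int u\,dB^m$ are independent $\mathcal N(0,\|u\|_{\mathcal C}^2)$ variables. Hence $\|Tu\|_2^2$ has the law of $\|u\|_{\mathcal C}^2X$, where $MX$ is chi-square with $M$ degrees of freedom.

We have $\mathbb Ee^{\lambda MX}=(1-2\lambda)^{-M/2}$ for $\lambda<1/2$. Markov's inequality with $\lambda=(1-1/x)/2$ gives the usual Chernoff bound (compare [5]):

$$\left.\begin{array}{ll}\mathbb P(X\ge x)&\text{if }x\ge1\\ \mathbb P(X\le x)&\text{if }0<x\le1\end{array}\right\}\le e^{-M(x-1-\log x)/2}.\tag{3}$$

At $x=1/2$ and at $x=2$, the right-hand side is less than $e^{-M/11}$.

### A.2 Proof of Proposition 1

A point of $\mathcal G_t$ is determined by a multiset of $t$ elements chosen among $2K$, so $|\mathcal G_t|\le\binom{2K+t-1}t\le e^{H(t)}$. Apply (3) to $u=\sum_kz_k\varphi_k$ for each $z\in\mathcal G_t$. Except with probability at most $2e^{H(t)-M/11}\le2p$,

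$$\tfrac12\|z\|_V^2\le\|Az\|_2^2\le2\|z\|_V^2\qquad\text{for all }z\in\mathcal G_t.\tag{4}$$

Fix a matrix $A$ satisfying (4). Since $e_k\in\mathcal G_t$, we have $\|Ae_k\|_2^2\le2\mu^2$ for all $k$.

By homogeneity, it suffices to prove (2) when $\|h\|_1=1$. Let $Y$ equal $\operatorname{sign}(h_k)e_k$ with probability $|h_k|$, and let $Z$ be the average of $t$ independent copies of $Y$. Then $Z\in\mathcal G_t$ and $\mathbb EZ=\mathbb EY=h$. By Jensen's inequality, (4), and the formula for the variance of an average,

$$\tfrac12\|h\|_V^2\le\tfrac12\mathbb E\|Z\|_V^2\le\mathbb E\|AZ\|_2^2=\|Ah\|_2^2+\frac{\mathbb E\|AY\|_2^2-\|Ah\|_2^2}t\le\|Ah\|_2^2+\frac{2\mu^2}t .\qquad\square$$

### A.3 Proof of Proposition 2

We have $A\alpha-\widehat b=T(f-\widehat f)$. Since $g$ is $1$-Lipschitz, $|f-\widehat f|\le L(l/N)^\beta+|\eta_n|$ on the $n$-th interval. Squaring and integrating gives

$$\|f-\widehat f\|_{\mathcal C}^2\le\frac{2l}N\Big(\frac{L^2l^{2\beta}}{N^{2\beta-1}}+\sigma^2\Big).$$

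Put $\theta=\sqrt{\log(1/p)/M}$ and $x=1+2\theta+2\theta^2$, the threshold of Laurent and Massart [9]. As $x\le e^{2\theta}$, we have $x-1-\log x\ge2\theta^2$. By (3), with probability at least $1-p$,

$$\|T(f-\widehat f)\|_2^2\le x\,\|f-\widehat f\|_{\mathcal C}^2\le l\tilde\sigma^2/N .\qquad\square$$

### A.4 Proof of Theorem 4

We work on the event of Proposition 2 and on the event given by one application of Proposition 1, specified below. Together they have probability at least $1-3p$.

**Step 1: the constraints on the error.** This step is standard [2, 6]. By Proposition 2, $\alpha$ is feasible, so (1) has a solution. For any solution, $h=\widehat\alpha-\alpha$ satisfies $\|Ah\|_2\le2\rho$. If $J$ is the support of $\alpha$, then

$$\|\alpha\|_1\ge\|\alpha+h\|_1\ge\|\alpha\|_1-\|h_J\|_1+\|h_{J^c}\|_1 .$$

Hence $\|h\|_1\le2\|h_J\|_1\le2\sqrt S\|h\|_2$.

**Step 2: absorbing the $\ell_1$ term.** Suppose that $K\ge2s$, and apply Proposition 1 with $t=\lceil32S\kappa^2\rceil$. By Step 1, the last term of (2) is at most

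$$\frac{8S\mu^2}t\|h\|_2^2\le\frac{\nu_{\min}^2}4\|h\|_2^2\le\frac14\|h\|_V^2 .$$

So (2) gives

$$\nu_{\min}^2\|h\|_2^2\le\|h\|_V^2\le4\|Ah\|_2^2\le16\rho^2 .\tag{5}$$

This is the first bound of the theorem. The second follows from $\mu\le\kappa\nu_{\min}$.

If $K<2s$, apply Proposition 1 instead with $t=8K$ to the orthonormal features $\sum_j(V^{-1/2})_{jk}\varphi_j$, whose sensing matrix is $AV^{-1/2}$. Evaluate it at $V^{1/2}h$ and use $\|V^{1/2}h\|_1^2\le K\|h\|_V^2$. This gives $\frac12\|h\|_V^2\le\|Ah\|_2^2+\frac14\|h\|_V^2$, and (5) follows again.

**Step 3: checking that $M$ is large enough.** Proposition 1 applies as soon as $H(t)\le90D$. If $K<2s$, then $H(t)=8K\log(5e/4)\le10D$.

If $K\ge2s$, use the bounds

$$32S\kappa^2\le t\le33S\kappa^2,\qquad2\kappa\le3\kappa-1\le3\kappa,\qquad21<(4\sqrt2-1)^2<21.7 .$$

They give $18s\le t\le45s$. With $x=K/s\ge2$, we conclude that

$$H(t)\le45s\log\big(e(1+x/9)\big)\le45s\log(x^2)=90D .\qquad\square$$

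## References

[1] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28(3):253–263, 2008.

[2] E. Candès, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 59(8):1207–1223, 2006.

[3] B. Carl. Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. *Annales de l'Institut Fourier*, 35:79–118, 1985.

[4] A. Carpentier, O.-A. Maillard, and R. Munos. Sparse recovery with Brownian sensing. *Advances in Neural Information Processing Systems 24*, 1782–1790, 2011.

[5] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22(1):60–65, 2003.

[6] D. Donoho and X. Huo. Uncertainty principles and ideal atomic decomposition. *IEEE Transactions on Information Theory*, 47(7):2845–2862, 2001.

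[7] S. Foucart and M.-J. Lai. Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$. *Applied and Computational Harmonic Analysis*, 26(3):395–407, 2009.

[8] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, 84–106, 1988.

[9] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28(5):1302–1338, 2000.

[10] G. Lecué. Empirical risk minimization is optimal for the convex aggregation problem. *Bernoulli*, 19(5B):2153–2166, 2013.

[11] G. Lecué and S. Mendelson. Sparse recovery under weak moment assumptions. arXiv:1401.2188, 2014.

[12] G. G. Lorentz, M. von Golitschek, and Y. Makovoz. *Constructive Approximation: Advanced Problems*. Springer, 1996.

[13] R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

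[14] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé V, École Polytechnique, 1981.

[15] G. Raskutti, M. Wainwright, and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research*, 11:2241–2259, 2010.

[16] M. Rudelson and S. Zhou. Reconstruction from anisotropic random measurements. arXiv:1106.1151, 2011.

[17] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 61(8):1025–1045, 2008.

[18] J. A. Tropp. Convex recovery of a structured signal from independent random linear measurements. arXiv:1405.1102, 2014.
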